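# Arc Gradients: Unbiased & Minimax-Optimal Gradient Estimation for Non-Differentiable Models via Event Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** If-statements bias the reparameterisation gradient. The standard general remedies either pay a factor of the latent dimension $n$ in variance, or smooth the program and trade bias against variance. We determine, up to logarithmic factors, how many queries to the program a gradient costs under Gaussian reparameterisation. Let $S$ bound the slope of the branches and the Gaussian area of the boundary between them. If branch changes can be located along a curve, accuracy $\varepsilon$ costs $\min\{n,S^2\}/\varepsilon^2$ queries. An unbiased estimator that follows the program along a short random arc achieves this for curved and nested guards, and we prove a matching lower bound. From outputs and their derivatives alone, the cost is $n/\varepsilon^2$ even for logarithmic $S$. Pointwise access to the guards, which smoothing uses, does not suffice for the optimal rate either. Finally, we find $\varepsilon$-stationary points of the unsmoothed objective at the optimal rate $\varepsilon^{-3}$, with only logarithmic dependence on $n$.

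## 1 INTRODUCTION

We consider the minimisation of
$$g(\theta)=\mathbb E_{s\sim\mathcal N(0,I_n)}\big[f(\phi_\theta(s))\big],\tag{1}$$
where $\phi_\theta$ is a location-scale transformation and $f$ is a program with if-statements. Such objectives arise in variational inference for probabilistic programs and in optimisation through physical simulators.

**Gradient Estimators.** The score estimator is unbiased, but its variance grows with $n$. The reparameterisation estimator has no such factor, but it misses the jumps of $f$.

**Example 1.1.** Let $f(z)=\mathbf{if}\ \langle a,z\rangle<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1$, where $|a|=1$, and let $\phi_\theta(s)=\theta+s$. Then $\nabla g(0)=a/\sqrt{2\pi}$. The reparameterisation estimator returns $0$, and the score estimator has variance $\Theta(n)$.

**Smoothing.** Khajwal et al. (2023) replace each if-statement by a sigmoid of width $\eta$. Wagner et al. (2024) decrease $\eta$ during optimisation and prove asymptotic stationarity for (1). Their variance bound grows like $\eta^{-\ell}$ at nesting depth $\ell$, and they leave rates open. They compare estimators by work-normalised variance, which raises a basic question: *how little work can a gradient of a branching program cost?*

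**Contributions.** The answer depends on what a query reveals. Up to logarithmic factors, the worst-case cost of accuracy $\varepsilon$ is as follows (Theorems 5.4 and 6.1).

| A query reveals | Number of queries |
|---|---|
| the output and its derivatives | $n/\varepsilon^2$ (tight) |
| also the guards and their derivatives | at least $\min\{n,\,S\sqrt n,\,S^2/\varepsilon\}/\varepsilon^2$ |
| also the next branch change along a curve | $\min\{n,S^2\}/\varepsilon^2$ (tight) |

The last row is our main result. The usual reparameterisation bound for a smooth $S$-Lipschitz function is also $S^2/\varepsilon^2$. So a unit of boundary area costs no more than a unit of slope. We also find $\varepsilon$-stationary points with $\tilde O(\Delta\min\{n,S^2\}/\varepsilon^3)$ queries, where $\Delta$ bounds the initial suboptimality, and show that the exponent 3 is optimal (Theorems 5.4 and 6.2).

**Related Work.** Lee et al. (2018) express the missing term as a surface integral and estimate it for affine guards. Scheffler et al. (2026) give an unbiased first-order estimator whose variance at a discontinuity is still of order $n$. They ask whether any first-order estimator can do better there, and whether discontinuities can be handled without enumerating them. Our first and last rows answer these questions in the minimax sense. Arya et al. (2026) unify many estimators for probabilistic programs through couplings.

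Summing jumps over the crossings of a random curve is an established idea. It underlies conditional Monte Carlo (Fu and Hu, 1997), spherical-radial gradient formulae (van Ackooij and Henrion, 2014) and Fiber Monte Carlo (Richardson et al., 2024); see also Belhe et al. (2025). Gaussian circles appear in Pisier (1986) and in Kane's (2011) surface area bound. Pakman and Paninski (2014) locate events on them for sampling. What is new here is that a short Gaussian arc has error controlled by the *expected* number of crossings, and that this is optimal. The mechanism is akin to velocity averaging (Golse et al., 1988).

Our optimiser uses the recursion of Fang et al. (2018) with Hessian-vector products, as in Shen et al. (2019) and Arjevani et al. (2020). With score estimators, this known approach gives $n/\varepsilon^3$. The lower bounds of Arjevani et al. (2023) concern noisy oracles, whereas our algorithms may choose the latent input themselves. Our hard instances draw on the Fisher information argument of Barnes et al. (2020) and on partitions of small surface area, as in Kindler et al. (2008).

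## 2 PROBLEM SETUP

Let $\gamma$ be the standard Gaussian density, $\|\cdot\|_p$ the norm of $L^p(\gamma)$, and $|\cdot|$ the Euclidean or operator norm. Let $\mathcal H$ be $(n-1)$-dimensional Hausdorff measure. *Area* means the measure $\alpha=\gamma\,\mathcal H$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Definition 2.1.** A *model* is a locally bounded $f:\mathbb R^n\to\mathbb R$ together with a closed set $\Gamma$, its *boundary*, such that:

- $f$ is $C^1$ off $\Gamma$;
- outside a closed $\mathcal H$-null set, $\Gamma$ is locally a $C^1$ hypersurface, up to which $f$ extends continuously from either side.

At these *regular* points we write $\nu$ for a unit normal and $j=(f^+-f^-)\nu$ for the *jump vector*. Here $f^+$ is the limit from the side into which $\nu$ points.

For a program, $\Gamma$ is the set of inputs at which an executed guard vanishes. Guards that vanish identically along their path are ignored. Any nesting of if-statements and analytic primitives gives a model, because analytic zero sets stratify into manifolds.

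**Problem Statement.** Let $\theta=(\mu,\lambda)\in\mathbb R^{2n}$ and $\phi_\theta(s)=\mu+\sigma\odot s$, where $\sigma_i=\varsigma(\lambda_i)$. The function $\varsigma:\mathbb R\to[1,\infty)$ is $C^2$ with $|\varsigma'|,|\varsigma''|\le\varsigma$. Examples are $\varsigma\equiv1$ and $\varsigma(\lambda)=1+e^\lambda$.

> Given $\varepsilon\in(0,1/2]$, succeed with probability at least $2/3$ in the following tasks.
>
> **(G)** Given $\theta$, output a vector within $\varepsilon$ of $\nabla g(\theta)$.
>
> **(P)** Given $\theta_0$ and $\Delta\ge\max\{1,\,g(\theta_0)-\inf g\}$, output $\theta$ with $|\nabla g(\theta)|\le\varepsilon$.

**Queries.** We count the worst-case number of queries. Each type includes the preceding ones.

1. An *output query* at $z$ returns $f(z)$ and all derivatives of the executed branch.
2. A *guard query* also returns the values and all derivatives of the executed guards.
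3. An *event query* specifies a curve $t\mapsto z+x\cos t+x'\sin t$ and an interval $(t_0,t_1]$. It returns the first time at which the curve meets $\Gamma$, if there is one, together with $\nu$ and $j$ if the point is regular.

**Regularity.** We work with the centred model $u_\theta=f\circ\phi_\theta-g(\theta)$. Its boundary is $\Gamma_\theta=\phi_\theta^{-1}(\Gamma)$ and its jump vector is $j_\theta$. Call $z\in\Gamma_\theta$ *$K$-simple* if, within the ball $B(z,1/K)$:

- the boundary is regular and $j_\theta$ is $K$-Lipschitz;
- the boundary is the zero set of a function $F$ with $|\nabla F(z)|=1$ and $K$-Lipschitz gradient.

**Assumption 2.2.** There are known $S,K\ge1$ and $\delta\in(0,1/2)$ such that for every $\theta$:

1. $\|u_\theta\|_p\le p$ for all $p\ge2$;
2. $\|\nabla u_\theta\|_4\le S$ and $\int_{\Gamma_\theta}(1+|j_\theta|^2)\,d\alpha\le S$;
3. outside a Borel set of area at most $\delta$, every point of $\Gamma_\theta$ is $K$-simple.

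For accuracy $\varepsilon$ we take $\delta=c_0\varepsilon^2/(n^3S^2)$, where $c_0$ is a small absolute constant. The notation $\tilde O$ hides a factor $CL^C$, where $L=\log(2nSK/\delta)$.

The first condition fixes the unit of $f$. It holds if $f$ takes values in $[0,1]$. After rescaling, it also holds on bounded parameter sets if $f$ grows at most quadratically. The third condition sets a numerical resolution, and only its logarithm enters the bounds.

Our estimates at $\theta$ use the assumption only at $(\mu+\sigma\odot y,\lambda)$ with $|y|\le2$. It is therefore needed only near the parameters that an algorithm can visit.

**Lemma 2.3 (Polynomial Guards).** Suppose a program has finitely many paths, its guards along these paths are $D$ polynomials of degree at most $d$, and its branches have polynomially bounded gradients.

1. The area of $\Gamma_\theta$ is at most $Dd/\sqrt{2\pi}$ (Kane, 2011).
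2. For square-free guards, an event query reduces to $O(d)$ program runs and univariate root finding.
3. On a bounded parameter set, Assumption 2.2(3) holds with $K$ polynomial in $1/\delta$. The polynomial depends on the program and the set.

All deferred proofs are in the appendices.

## 3 THE ARC ESTIMATOR

Fix $\theta$ and drop it from $u$, $\Gamma$ and $j$. Define
$$\xi(s)=(s,\ s\odot s-\mathbf 1),\qquad A(s)v=(v,\ s\odot v).$$
A *weight* is a polynomial $q=q_0+\langle a,\xi\rangle$ with $q_0^2+|a|^2\le1$. Put $\Psi(q)=\mathbb E[u\,q\,\xi]$. Both gradients and Hessian-vector products reduce to this quantity.

**Lemma 3.1.** There are explicit matrices $D_\theta$ and $R_\theta(s)$ such that, for every unit vector $v$,
$$\nabla g(\theta)=D_\theta\Psi(1),\qquad \nabla^2g(\theta)v=D_\theta\Psi(\langle D_\theta v,\xi\rangle)+\mathbb E[u\,R_\theta v].$$
They satisfy $|D_\theta|\le1$ and $\|R_\theta v\|_4\le C$. Moreover, $\nabla g$ is $C$-Lipschitz.

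Draw independent standard Gaussians $s,s',X,X'$. Consider the arc
$$Z_t=X\cos t+X'\sin t,\qquad 0\le t\le T:=1/S.$$
The *arc estimator* is
$$\hat\Psi(q)=A(s)\Big(q(s)\nabla u(s)+\big(u(s)-u(s')\big)\nabla q(s)\Big)+Y,$$
$$Y=\frac1T\sum_{t\in[0,T]:\,Z_t\in\Gamma}\frac{q(Z_t)\,A(Z_t)\,j(Z_t)}{|\langle\nu(Z_t),\dot Z_t\rangle|}.\tag{2}$$
The unknown constant $g(\theta)$ cancels in $u(s)-u(s')$. For $q=1$, the first term is the ordinary reparameterisation estimator, and $Y$ corrects it.

**Proposition 3.2 (Unbiasedness).** $\mathbb E\hat\Psi(q)=\Psi(q)$, and $\hat\Psi(q)$ uses at most four queries in expectation.

In Example 1.1, with $T=1$, the arc crosses the hyperplane with probability $1/\pi$. The location part of $Y$ is then $a$ divided by a Rayleigh variable. Its law does not depend on $n$, but its second moment diverges logarithmically. We therefore allow a remainder that is small in $L^1$.

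**Definition 3.3.** A random vector is *$(V,\beta)$-bounded* if it equals $G'+G''$ with $\mathbb E|G'|^2\le V$ and $\mathbb E|G''|\le\beta$.

The mean of $N$ independent copies then has expected error at most $\sqrt{V/N}+2\beta$. The decomposition is used only in the analysis.

## 4 ARC SGD

Fix integers $m,b_0,b_1$ and put $h=1/m$. We iterate
$$\theta_{k+1}=\theta_k+hd_k,\qquad d_k=-v_k/|v_k|,$$
taking any unit vector for $d_k$ if $v_k=0$. The vector $v_k$ tracks the gradient:

- If $m$ divides $k$, it is the mean of $b_0$ fresh estimates of $\nabla g(\theta_k)$.
- Otherwise, it is $v_{k-1}$ plus $h$ times the mean of $b_1$ fresh estimates of $\nabla^2g(\theta_{k-1}+Uhd_{k-1})\,d_{k-1}$. Each estimate uses its own uniform $U\in[0,1]$.

The output is a uniformly random iterate.

**Proposition 4.1 (Correctness).** Suppose that

- **(A1)** $\nabla g$ is $C$-Lipschitz;
- **(A2)** $\nabla g(\theta)$ and $\nabla^2g(\theta)v$, for unit $v$, have unbiased estimators using $O(1)$ queries in expectation;
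- **(A3)** these estimators are $(V,\varepsilon/100)$-bounded, where $V\ge1$.

Then suitable parameters give an output $\theta$ with $\mathbb E|\nabla g(\theta)|\le\varepsilon$, using $O(\Delta V/\varepsilon^3)$ queries in expectation.

Section 3 provides (A1) and (A2). The substance lies in (A3).

## 5 ESTABLISHING PRE-CONDITIONS

Assumption 2.2 bounds the expected number of crossings. It does not stop them from arriving in large clusters, so bounding (2) term by term does not control the variance. We need cancellation between the terms.

### 5.1 Decorrelation Along Arcs

The cancellation comes from the fact that we are averaging a gradient. Let $p'=p/(p-1)$.

**Lemma 5.1 (Decorrelation).** Let $w$ be smooth, with $w$ and $\nabla w$ in every $L^p(\gamma)$, $p<\infty$. Put $W=A\nabla w$. For $0<t\le1$ and $p\ge2$,
$$\big|\mathbb E\langle W(Z_0),W(Z_t)\rangle\big|\le\frac Ct\,\|W\|_{p'}\,\big\|1+|s|_\infty\big\|_{2p}\,\|w\|_{2p}.$$

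For large $p$, the right side involves essentially the $L^1$ norm of the gradient. This norm stays bounded when a jump is smoothed over a width $r\to0$, whereas the squared $L^2$ norm grows like $1/r$. Integrating $1/t$ along the arc therefore replaces a variance of order $1/r$ by a power of $\log(1/r)$.

### 5.2 Stability Under Translation

Let $Y_y$ be (2) with $\Gamma$, $\nu$ and $j$ translated by $y$, and with $q$, $A$ and the arc unchanged.

**Lemma 5.2 (Stability).** For $r=(\delta/(2nSK))^C$ with $C$ large enough, and all $|y|\le r$,
$$\mathbb E|Y_y-Y_0|\le Cn^{3/2}S\sqrt\delta.$$

### 5.3 Bounding the Variance

Averaging $Y_y$ over $|y|\le r$ amounts to smoothing the model at width $r$. Lemma 5.1 bounds the second moment of this average, and Lemma 5.2 bounds its distance from $Y$.

**Proposition 5.3.** For every weight $q$, the estimator $\hat\Psi(q)$ is $\big(\tilde O(S^2),\,Cn^{3/2}S\sqrt\delta\big)$-bounded.

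### 5.4 Concluding the Upper Bounds

**Theorem 5.4 (Upper Bounds).** Under Assumption 2.2:

1. Task (G) can be solved with $\tilde O(\min\{n,S^2\}/\varepsilon^2)$ event queries, and with $O(n/\varepsilon^2)$ output queries.
2. Task (P) can be solved with $\tilde O(\Delta\min\{n,S^2\}/\varepsilon^3)$ event queries.

*Proof.* For small $c_0$, Proposition 5.3 shows that $\hat\Psi(q)$ is $(\tilde O(S^2),\varepsilon/600)$-bounded. The score estimator $(u(s)-u(s'))q(s)\xi(s)$ is also unbiased for $\Psi(q)$. By Hölder's inequality it is $(Cn,0)$-bounded. Use whichever is better.

The last term in Lemma 3.1 has the $(C,0)$-bounded unbiased estimator $(u(s)-u(s'))R_\theta(s)v$. Now average independent copies for (G), or apply Proposition 4.1 for (P), with target accuracy $\varepsilon/6$. Abort at six times the bound on the expected cost. By Markov's inequality, the failure probability is at most $1/6+1/6$. ∎

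## 6 LOWER BOUNDS

In this section $\varsigma\equiv1$, so we identify $\theta$ with $\mu$. We assume that $\varepsilon$ is below an absolute constant and that
$$n,S\ge C\log(1/\varepsilon),\qquad K\ge(nS/\varepsilon)^C.$$
Algorithms may be randomised, adaptive and biased. They must succeed on every model satisfying Assumption 2.2.

**Theorem 6.1 (Gradient Estimation).** Task (G) requires at least $cQ/(\varepsilon^2\log(1/\varepsilon))$ queries, where

1. $Q=n$ for output queries;
2. $Q=\min\{n,\,S\sqrt n,\,S^2/\varepsilon\}$ for guard queries;
3. $Q=\min\{n,S^2\}$ for event queries.

The second bound already holds for programs $\mathbf{if}\ G(z)<0\ \mathbf{then}\ 1\ \mathbf{else}\ 0$ with one smooth primitive $G$. On these programs, evaluating a sigmoid smoothing at any width is a guard query. The bound therefore covers smoothing schedules, and also relaxations used as control variates (Tucker et al., 2017).

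Taking $\varepsilon\le S/\sqrt n$ shows that, for $C\log n\le S\le\sqrt n$, every unbiased estimator based on guard queries has worst-case work-normalised variance at least $S\sqrt n$, up to logarithms.

**Theorem 6.2 (Optimisation).** If also $n\ge1/\varepsilon$, then task (P) with $\Delta=1$ requires at least $c\,\varepsilon^{-3}/\log^6(1/\varepsilon)$ event queries.

## 7 CONCLUDING REMARKS

Once branch changes can be located, the cost of a gradient is governed by the area of the boundary. The dimension and the numerical resolution enter only through logarithms, and nesting depth has no separate effect. The arc estimator, together with the score estimator when $S^2>n$, is optimal up to these logarithms.

**Limitations and Future Directions.** We treat Gaussian location-scale families, a narrower class than that of Wagner et al. (2024), and we assume exact event location. The lower bounds treat programs as black boxes, and the hard instances contain large tables. We do not know whether the bound for guard queries is tight, nor the optimal dependence on $S$ for (P). We have not evaluated the estimator experimentally.

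## A Supplementary Materials for Section 2

*Proof of Lemma 2.3.*

(1) A full Gaussian circle almost surely meets the zero set of a nonzero polynomial of degree $d$ at most $2d$ times. By (B.1) below, the expected number of meetings is $2\pi\sqrt{2/\pi}$ times the area of that set.

(2) Run the program at $2d+1$ points of the curve in lockstep. On the curve, each guard is a trigonometric polynomial of degree at most $d$, so interpolation recovers it. Send all runs down the branch selected by its sign just after $t_0$. The earliest root of these guards is the event. A second pass from that time finds the branch beyond it, and hence the jump. The gradient of the vanishing guard gives the normal $\mathcal H$-almost everywhere.

(3) Here constants may depend on the program and the parameter set. In particular, we may ignore $\phi_\theta$. Let $P$ be the product of the distinct irreducible factors of the guards. The set $\Sigma=\{P=0,\nabla P=0\}$ has dimension at most $n-2$.

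Let $R\ge2$ and $0<t<1$. Suppose $z\in\Gamma$, $|z|\le R$ and $|\nabla P(z)|\ge t$. In a ball of radius $ct/R^C$ around $z$, the set $\{P=0\}$ is a single smooth sheet on which only one factor vanishes. The path is constant on each side of it, so $z$ is $(R^C/t)$-simple.

By the Łojasiewicz inequality (Hörmander, 1958), the other points of $\Gamma\cap B(0,R)$ lie within distance $\varrho=R^Ct^c$ of $\Sigma$. If $\Sigma$ is empty, there are none once $t\le R^{-C}$. For $\varrho\le1$, they are covered by $C(R/\varrho)^{n-2}$ balls of radius $2\varrho$ (Yomdin and Comte, 2004, Chapter 5). By Crofton's formula, each ball contains $\mathcal H$-measure at most $C\varrho^{n-1}$ of $\Gamma$. Their total area is therefore at most $R^Ct^c$.

Crofton's formula also bounds the area outside $B(0,R)$ by $C/R$. Take $R=C/\delta$, and take $t$ to be a large power of $\delta$. ∎

## B Supplementary Materials for Section 3

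We use the following standard Gaussian bounds, for $p\ge2$ and any weight $q$:
$$\|q\|_p+\|\nabla q\|_p\le Cp,\qquad |A(s)|\le1+|s|_\infty,\qquad\big\|1+|s|_\infty\big\|_p\le C\sqrt{p+\log n}.$$

*Proof of Lemma 3.1.* Let $p_\theta$ be the density of $\phi_\theta(s)$. At $z=\phi_\theta(s)$ we have $\nabla_\theta\log p_\theta(z)=D_\theta\xi(s)$. Here $D_\theta$ is diagonal, with entries $1/\sigma_i$ and $\varsigma'(\lambda_i)/\sigma_i$.

The matrix $R_\theta(s)=\nabla_\theta^2\log p_\theta(z)$ consists of $2\times2$ blocks. The entries of block $i$ are at most $C(1+s_i^2)$, so Minkowski's inequality gives $\|R_\theta v\|_4\le C$.

Since $f\in L^2(p_\theta)$ and the family is exponential, we may differentiate $\int fp_\theta$ twice under the integral. Constants contribute nothing, so $f$ may be centred. This gives both identities. Finally,
$$|\langle v,\nabla^2g\,v\rangle|=\big|\mathbb E\big[u\big(\langle D_\theta v,\xi\rangle^2+\langle v,R_\theta v\rangle\big)\big]\big|\le C.\qquad∎$$

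**The crossing formula.** For every measurable $\Phi\ge0$ and every $T>0$,
$$\mathbb E\sum_{t\in[0,T]:Z_t\in\Gamma}\Phi(t,Z_t,\dot Z_t)=\int_0^T\!\!\int_\Gamma\!\int\Phi(t,z,v)\,|\langle\nu(z),v\rangle|\,\gamma(v)\,dv\,\alpha(dz)\,dt.\tag{B.1}$$
To see this, apply the area formula to the map
$$(t,z,v)\mapsto(z\cos t-v\sin t,\ z\sin t+v\cos t)$$
on $[0,T]\times\Gamma\times\mathbb R^n$. Its preimages of $(X,X')$ are exactly the crossings. At regular points its Jacobian is $|\langle\nu(z),v\rangle|$, and the Gaussian density of the image is $\gamma(z)\gamma(v)$. The singular points have a Lebesgue-null image, because they are $\mathcal H$-null. In particular, the crossings are almost surely finite in number, regular and transversal.

**Moments on the boundary.** Up to a constant, the translate $u(\cdot-y)$ is $u_{\theta'}$ for $\theta'=(\mu-\sigma\odot y,\lambda)$. So parts 2 and 3 of Assumption 2.2 hold for translates. For $|y|=1$, this gives
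$$\int_\Gamma(1+|j|^2)e^{\langle y,z\rangle}\,d\alpha\le\sqrt e\,S.$$
Average over $y$ on the unit sphere. By symmetry and Jensen's inequality, the average of $e^{\langle y,z\rangle}$ is at least $1+(|z|^2/n)^3/720$. Also $q^2|A|^2\le C(n+|z|^2)^3$. Hence
$$\int_\Gamma|z|^2\,d\alpha\le CnS,\qquad\int_\Gamma|qAj|^2\,d\alpha\le Cn^3S.\tag{B.2}$$

*Proof of Proposition 3.2.* A locally bounded function that is $W^{1,1}$ off a closed set of locally finite $\mathcal H$-measure is locally a special function of bounded variation. Its jump set lies in that closed set up to an $\mathcal H$-null set (Ambrosio et al., 2000, Proposition 4.4). So the distributional derivative of $u$ is
$$Du=\nabla u\,dz+j\,\mathcal H|_\Gamma.\tag{B.3}$$
We have $-\partial_i\gamma=s_i\gamma$ and $-\partial_i(s_i\gamma)=(s_i^2-1)\gamma$. Integrating by parts gives
$$\Psi(q)=\mathbb E\big[A(q\nabla u+u\nabla q)\big]+\int_\Gamma qAj\,d\alpha.$$
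The cutoff at infinity is justified by (B.2) and Assumption 2.2.

Since $\mathbb Eu(s')=0$, the first term is the mean of $\hat\Psi(q)-Y$. By (B.1), the second is $\mathbb EY$. The expected number of crossings is $T\sqrt{2/\pi}\,\alpha(\Gamma)\le1$. We need one query per crossing, one to finish the arc, and two for $s$ and $s'$. ∎

## C Supplementary Materials for Section 4

*Proof of Proposition 4.1.* Let $\Lambda\ge1$ be the Lipschitz constant in (A1). Set
$$m=\lceil2\Lambda/\varepsilon\rceil,\qquad b_0=\lceil200V/\varepsilon^2\rceil,\qquad b_1=\lceil200hV/\varepsilon^2\rceil,$$
and run $N=\lceil4\Delta/(h\varepsilon)\rceil$ steps.

Between restarts, the conditional mean of $v_k-v_{k-1}$ is $\nabla g(\theta_k)-\nabla g(\theta_{k-1})$. Split each estimate as in Definition 3.3, and centre both parts conditionally on the past. The square-integrable parts are orthogonal. The coefficients of all estimates entering $v_k$ sum to at most 2. Hence $e_k=v_k-\nabla g(\theta_k)$ satisfies
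$$\mathbb E|e_k|\le\sqrt{V/b_0+mh^2V/b_1}+4\varepsilon/100\le0.14\,\varepsilon.$$
Since $\langle\nabla g(\theta_k),d_k\rangle\le-|\nabla g(\theta_k)|+2|e_k|$, we have
$$g(\theta_{k+1})\le g(\theta_k)-h|\nabla g(\theta_k)|+2h|e_k|+\Lambda h^2/2.$$
Summing over $k$ yields
$$\frac1N\sum_{k<N}\mathbb E|\nabla g(\theta_k)|\le\frac\Delta{Nh}+0.28\,\varepsilon+\frac\varepsilon4\le\varepsilon.$$
The number of estimates is at most $Nb_1+\lceil N/m\rceil b_0=O(\Delta V/\varepsilon^3)$. ∎

## D Supplementary Materials for Section 5

*Proof of Lemma 5.1.* Write $\mathbb E'$ for expectation over $X'$ with $X$ fixed, and evaluate $w$ at $Z_t$. Integration by parts in $X'$ gives
$$\mathbb E'[\partial_iw]=\frac{\mathbb E'[wX_i']}{\sin t},\qquad\mathbb E'[Z_{t,i}\,\partial_iw]=X_i\cot t\;\mathbb E'[wX_i']+\mathbb E'[w(X_i'^2-1)].$$
The functions $X_i'$ and $(X_i'^2-1)/\sqrt2$ are orthonormal. By Bessel's inequality,
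$$|\mathbb E'W(Z_t)|\le\frac Ct(1+|X|_\infty)\,(\mathbb E'w^2)^{1/2}.$$
Take the inner product of $\mathbb E'W(Z_t)$ with $W(X)$. Apply Hölder's inequality with exponents $p',2p,2p$, and then Jensen's inequality to the last factor. ∎

*Proof of Lemma 5.2.* Put $R^2=n/\delta$. Call a crossing of $\Gamma$ or of $\Gamma+y$ at time $t$ *good* if, for that boundary:

- $Z_t$ lies outside the exceptional set of Assumption 2.2(3), and $|j(Z_t)|\le1/\delta$;
- $|\langle\nu(Z_t),\dot Z_t\rangle|\ge\delta$;
- $\delta T\le t\le(1-\delta)T$;
- $|Z_t|^2+|\dot Z_t|^2\le R^2$.

The last quantity does not depend on $t$.

*Bad crossings.* Under the measure $(dt/T)\otimes\alpha\otimes\gamma$, the triples $(t,z,v)$ that violate one of these conditions have mass at most $CS\delta$. This follows from Assumption 2.2, (B.2) and Markov's inequality. The Jacobian in (B.1) cancels the denominator in (2). By Cauchy–Schwarz and (B.2), the terms of $Y_0$ and $Y_y$ from bad crossings have expected total norm at most
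$$C(S\delta)^{1/2}(n^3S)^{1/2}=Cn^{3/2}S\sqrt\delta.$$

*Good crossings.* Put $b=\delta T/(8KR^2)$. We may assume $r\le\delta b/8$. Take a good crossing at time $t$, with defining function $F$ and normal $\nu=\nabla F(Z_t)$. For $|d|\le r$, let $\psi_d(t')=F(Z_{t'}-d)$.

The window $|t'-t|\le b$ lies in $[0,T]$. On it, $|Z_{t'}-d-Z_t|\le2Rb<1/K$. Therefore
$$|\psi_d'(t')-\langle\nu,\dot Z_t\rangle|\le2KR^2b+Rb\le\delta/2,\qquad|\psi_d(t)|\le2r.$$
So $\psi_d$ has exactly one zero in the window, and that zero is within $4r/\delta\le b/2$ of $t$. Taking $d=0$ and $d=\pm y$ shows that each of the two boundaries is crossed exactly once in the window.

*Matching.* Pair a crossing of $\Gamma$ with a crossing of $\Gamma+y$ if their times differ by at most $b/2$ and at least one of them is good. Every good crossing has exactly one partner. A bad crossing cannot have two partners, since these would be good crossings of the same boundary at distance at most $b$. So the pairs are disjoint and cover all good crossings.

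The two summands of a pair evaluate $q$, $A$ and $\dot Z$ at times at most $4r/\delta$ apart. They evaluate $j$ and $\nu$ at points of one simple neighbourhood, at most $5Rr/\delta$ apart. Both denominators are at least $\delta/4$. Hence the summands differ by at most $(nK/\delta)^Cr$.

The expected number of pairs is at most $ST$. They therefore contribute at most $S(nK/\delta)^Cr$ to $\mathbb E|Y_y-Y_0|$. This is at most $\sqrt\delta$ for the stated $r$. ∎

*Proof of Proposition 5.3.* Hölder's inequality gives $\mathbb E|\hat\Psi(q)-Y|^2=\tilde O(S^2)$. It remains to treat $Y$.

Take a smooth probability density $\rho$, supported in the unit ball, with $\int|\nabla\rho|\le2n$. Mollifying the uniform density on $B(0,1/2)$ gives one. Let $\rho_r$ be its rescaling to the radius $r$ of Lemma 5.2, and put $u_r=u*\rho_r$. By (B.3),
$$\nabla u_r=(\nabla u)*\rho_r+J,\qquad J(x)=\int_\Gamma\rho_r(x-z)j(z)\,\mathcal H(dz).$$

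*The remainder.* The map $(t,z)\mapsto Z_t-z$ on $[0,T]\times\Gamma$ has Jacobian $|\langle\nu(z),\dot Z_t\rangle|$. By Fubini's theorem, this is almost surely nonzero for almost all $(t,z)$. The area formula gives
$$\bar Y:=\frac1T\int_0^T(qAJ)(Z_t)\,dt=\int\rho_r(y)\,Y_y\,dy.$$
Lemma 5.2 now yields $\mathbb E|Y-\bar Y|\le Cn^{3/2}S\sqrt\delta$. It suffices to show $\mathbb E|\bar Y|^2=\tilde O(S^2)$.

*Norms of the mollification.* For $|y|\le1$, a change of measure and Cauchy–Schwarz give $\|u(\cdot-y)\|_p\le2\|u\|_{2p}\le4p$. Together with Assumption 2.2(2) for translates, this gives
$$\|u_r\|_p\le4p,\quad\|\nabla u_r\|_p\le8pn/r,\quad\|\nabla u_r\|_1\le2S,\quad\|(\nabla u)*\rho_r\|_4\le S.$$
Choose $p=\log(32n/r)$, so that $3\le p\le CL$. Define $b$ by $1/b=1-2/p$, and put $\vartheta=8/(3p)$. Interpolation between $L^1$ and $L^4$ gives
$$\|\nabla u_r\|_b\le(2S)^{1-\vartheta}(32n/r)^\vartheta\le CS.$$
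Let $w=qu_r$ and $W=A\nabla w=qA\nabla u_r+u_rA\nabla q$. Since $1/p'=1/p+1/b$, Hölder's inequality gives
$$\|W\|_{p'}=\tilde O(S),\qquad\|w\|_{2p}=\tilde O(1),\qquad\|W\|_2=\tilde O(n/r).$$

*The arc average.* By Lemma 5.1, $|\mathbb E\langle W(Z_0),W(Z_t)\rangle|\le M/t$ for some $M\ge1$ with $M=\tilde O(S)$. The process $Z_t$ is stationary, so
$$\mathbb E\Big|\frac1T\int_0^TW(Z_t)\,dt\Big|^2\le\frac2T\int_0^T\min\Big\{\|W\|_2^2,\frac Mt\Big\}dt\le\frac{2M}T\Big(1+\log\big(1+\|W\|_2^2\big)\Big)=\tilde O(S^2).$$
Finally, $W-qAJ=qA\big((\nabla u)*\rho_r\big)+u_rA\nabla q$ has $L^2$ norm $\tilde O(S)$. By Jensen's inequality, so does its arc average. Hence $\mathbb E|\bar Y|^2=\tilde O(S^2)$. ∎

## E Supplementary Materials for Section 6

A model in fewer than $n$ variables is extended by ignoring the other variables. This preserves Assumption 2.2.

### E.1 Two Reductions

Suppose (G) is solved with $N_0$ queries. Repeat the algorithm $C\log(1/\varepsilon)$ times, and select an answer within $2\varepsilon$ of a majority of the answers. Its error is at most $3\varepsilon$ with probability at least $1-\varepsilon^2$.

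Our instances for (G) take values in $\{0,1\}$, so $|\nabla g(0)|\le1$. Projecting onto the unit ball therefore gives mean squared error at most $13\varepsilon^2$, using $N=CN_0\log(1/\varepsilon)$ queries. We must show $N\ge cQ/\varepsilon^2$.

We draw a model from a law indexed by $a\sim\mathcal N(0,I_k/k)$ and fix the algorithm's coins. Let $\Pi$ be the transcript, which will take finitely many values. Put $I=\mathbb E|\nabla_a\log P_a(\Pi)|^2$. For bounded smooth $m:\mathbb R^k\to\mathbb R^k$ with bounded derivative, the van Trees inequality (Gill and Levit, 1995) states that every estimator $\hat m$ satisfies
$$\mathbb E|\hat m(\Pi)-m(a)|^2\ge\frac{(\mathbb E\operatorname{div}m(a))^2}{k^2+I}.\tag{E.1}$$
Indeed, $U=-ka+\nabla_a\log P_a(\Pi)$ has $\mathbb E|U|^2=k^2+I$. Integration by parts gives $\mathbb E\langle\hat m-m,U\rangle=\mathbb E\operatorname{div}m$, and Cauchy–Schwarz gives (E.1).

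### E.2 Proof of Theorem 6.1(1)

Let $l=\lceil2\log_2(1/\varepsilon)\rceil$ and $k=n-l\ge n/2$. For each orthant $e$ of $\mathbb R^l$, put $a_e=a+\zeta_e/\sqrt k$, where the $\zeta_e$ are independent standard Gaussians. Define
$$f(x,y)=\mathbf 1\{\langle a_{e(y)},x\rangle\ge0\},$$
where $e(y)$ is the orthant containing $y$.

Under every shift, the boundary has area at most $(l+1)/\sqrt{2\pi}$. A boundary point is $K$-simple unless it is within $1/K$ of a second wall, and such points have area at most $Cl^2/K$. So Assumption 2.2 holds.

The $x$-part of $\nabla g(0)$ is the average over $e$ of $a_e/(\sqrt{2\pi}|a_e|)$. Its mean squared distance from its conditional mean $m(a)$ is at most $2^{-l}\le\varepsilon^2$. Moreover,
$$\mathbb E\operatorname{div}m=\frac{k-1}{\sqrt{2\pi}}\,\mathbb E|a_e|^{-1}\ge ck.$$

An output query returns one bit about one $\zeta_e$. Given $a$, a transcript is therefore a product event $\bigcap_e\{\zeta_e\in E_e\}$. Its score is $\sqrt k\sum_eM_e$, where $M_e=\mathbb E[\zeta_e\mid\zeta_e\in E_e]$.

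As the queries proceed, each $M_e$ is a martingale, and each query changes only one of them. Hence $\mathbb E|\sum_eM_e|^2=\sum_e\mathbb E|M_e|^2$. Jensen's inequality, applied to $e^{\langle M_e,\zeta_e\rangle}$, gives $|M_e|^2\le2\log(1/\gamma(E_e))$.

Summing over $e$ bounds $I$ by $2k$ times the entropy of $\Pi$ given $a$. Thus $I\le2kN$. Now (E.1) gives $C\varepsilon^2\ge ck^2/(k^2+2kN)$, so $N\ge cn/\varepsilon^2$. ∎

### E.3 Proof of Theorem 6.1(2) and (3)

**Small cells with small total area.** Let $k$ be large, $\varrho=10^{-4}\sqrt k$ and $\eta=k^{-2}$. Take a maximal $2\varrho$-separated set $\{c_i\}$ in $\mathbb R^k$. Its Voronoi cells satisfy $B(c_i,\varrho)\subseteq V_i\subseteq\bar B(c_i,2\varrho)$. Keep the finitely many cells that meet $\{\sqrt k/2\le|z|\le2\sqrt k\}$. They lie in $\{\sqrt k/4\le|z|\le3\sqrt k\}$.

Let $N_i$ be the gauge function of $V_i$ about $c_i$. It is convex and $1/\varrho$-Lipschitz. Using the kernel of Appendix D, put
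$$G_i=N_i*\rho_{\eta\varrho},\qquad C_i=\{G_i<1-4\eta\}.$$
Since $|G_i-N_i|\le\eta$, the convex body $C_i$ satisfies
$$B(c_i,\varrho/2)\subseteq\{N_i<1-5\eta\}\subseteq C_i\subseteq\{N_i<1-3\eta\}.$$
We record four properties.

*Simplicity.* Distinct bodies are at least $6\eta\varrho$ apart. Convexity gives $|\nabla G_i|\ge1/(4\varrho)$ on $\partial C_i$. Also $|\nabla^2G_i|\le2k/(\eta\varrho^2)$. So for a function that is constant on each body with value 0 or 1, and zero elsewhere, all boundary points are $Ck^3$-simple.

*Mass.* Contraction about $c_i$ by the factor $1-5\eta$ maps the interior of $V_i$ into $C_i$. It changes volumes and the density $\gamma$ by factors $1+O(1/k)$. So the masses $w_i=\gamma(C_i)$ sum to at least $1/4$.

*Volume.* A ball of radius $t\sqrt k$ has volume at most $(t\sqrt{2\pi e})^k$. Hence
$$\sum_iw_i^2\le\sum_i\operatorname{vol}(C_i)^2\le(6\cdot10^{-4}\cdot2\pi e)^k\le e^{-4k}.\tag{E.2}$$

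*Area.* On $\partial C_i$, the outer normal satisfies $\langle z-c_i,\nu\rangle\ge\varrho/2$. Let $\alpha_i(\mu)=\int_{\partial C_i}\gamma(z-\mu)\,d\mathcal H$. The divergence theorem gives
$$\frac\varrho2\,\alpha_i(\mu)\le\int_{C_i}\big(k+2\varrho|z-\mu|\big)\gamma(z-\mu)\,dz.$$
Thus $\sum_i\alpha_i(\mu)\le C\sqrt k$ for every $\mu$. Without the Gaussian weight, the same argument gives $\mathcal H(\partial C_i)\le(2k/\varrho)\operatorname{vol}(C_i)$.

**The random model.** Let $\bar z_i\in C_i$ be the Gaussian centroid of $C_i$. Fix $\omega\in[C_1\varepsilon,1/2]$, and put $k=\min\{n,\lfloor c_1S^2/\omega^2\rfloor\}$. Here $C_1$ is large and $c_1$ is small. Our hypotheses ensure that $k$ is large and $e^{-k}\le\varepsilon$.

Given $a$, draw independent bits $b_i$ with means
$$p_i(a)=\omega\big(1+\tfrac12\sin\langle a,\bar z_i\rangle\big),\qquad\text{and put}\qquad f=\sum_ib_i\mathbf 1_{C_i}.$$
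Then $\nabla g(0)=\sum_ib_iw_i\bar z_i$. By (E.2), its mean squared distance from $m(a)=\sum_ip_i(a)w_i\bar z_i$ is at most $\varepsilon^2$. Furthermore,
$$\mathbb E\operatorname{div}m=\frac\omega2\sum_iw_i|\bar z_i|^2e^{-|\bar z_i|^2/(2k)}\ge c\,\omega k.$$
Each newly read bit contributes at most $|\nabla p_i|^2/(p_i(1-p_i))\le18\omega k$ to $I$.

Suppose that each query can be answered by reading one bit, and that Assumption 2.2 holds with probability at least $1-\varepsilon^2$. Then (E.1) gives
$$C\varepsilon^2\ge\frac{c\,\omega^2}{1+18N\omega/k}.$$
Since $\omega\ge C_1\varepsilon$, it follows that
$$N\ge c\,\omega k/\varepsilon^2.\tag{E.3}$$
It remains to write $f$ as a program with these two properties. Choose a smooth $\chi$ that vanishes on $[1-2\eta,\infty)$, decreases strictly before that, and has $\chi(1-4\eta)=1$. The functions $\chi(G_i)$ have disjoint compact supports.

**Event queries.** Take $\omega=1/2$. Use the known guard $1-\sum_i\chi(G_i)$, which is negative exactly on $\bigcup_iC_i$. Where it is negative, the program returns $\sum_ib_i\tilde\chi(G_i)$, and otherwise it returns 0. Here $\tilde\chi$ is smooth, equal to 1 below $1-3\eta$ and equal to 0 above $1-2\eta$.

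The boundary $\bigcup_i\partial C_i$ is known, and its area is at most $C\sqrt k\le S/2$. Each query reads at most one bit. So (E.3) proves part 3.

**Guard queries.** Use the program $\mathbf{if}\ G<0\ \mathbf{then}\ 1\ \mathbf{else}\ 0$ with $G=1-\sum_ib_i\chi(G_i)$. Near any point, $G$ depends on at most one bit. The boundary now has area $\sum_ib_i\alpha_i(\mu)$, which we must bound uniformly in $\mu$.

Write $\gamma=\gamma'*\gamma'$, where $\gamma'$ is the density of $\mathcal N(0,I/2)$. Its Lebesgue $L^2$ norm is at most 1. By Cauchy–Schwarz, conditional independence and (E.2),
$$\mathbb E\sup_\mu\Big|\sum_i(b_i-p_i)\alpha_i(\mu)\Big|^2\le\mathbb E\Big\|\sum_i(b_i-p_i)\,\gamma'*\mathcal H|_{\partial C_i}\Big\|_{L^2(dz)}^2\le\sum_i\mathcal H(\partial C_i)^2\le e^{-2k}.$$
So with probability at least $1-\varepsilon^2$, the area is at most $C\omega\sqrt k+1\le S/2$ for all $\mu$. Choose
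$$\omega=\min\big\{1/2,\ \max\{C_1\varepsilon,\,S/\sqrt n\}\big\}.$$
Then $\omega k\ge c\min\{n,S\sqrt n,S^2/\varepsilon\}$, and (E.3) proves part 2. ∎

### E.4 Proof of Theorem 6.2

We embed a noisy version of the LeadingOnes function from evolutionary computation. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\psi(t)=\mathbb E\sqrt{1+(t+s_1)^2}$ and $c_2=\psi'(1)\in(0,1)$. Set
$$\kappa=\frac1{100(1+\log(1/\varepsilon))},\qquad\tau=\frac{4\varepsilon}{c_2\kappa},\qquad\ell=\Big\lfloor\frac1{4\tau}\Big\rfloor,\qquad l=\lceil C\log(1/\varepsilon)\rceil.$$

**The model.** For $x\in\mathbb R^\ell$, let $w(x)$ be the string of signs of $x_1,x_2,\dots$, stopped just before the first coordinate in $[-1,1]$. For $y\in\mathbb R^l$, let $e(y)=(\lfloor y_i\rfloor\bmod2)_i$.

Draw $b$ uniformly from $\{\pm1\}^\ell$. Let $P(w)$ be the length of the longest common prefix of $w$ and $b$. Given $b$, draw independent bits $B(w,e)$ with means $1/2-\tau P(w)$. Define
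$$f(x,y)=B(w(x),e(y))+\tau\kappa\sum_i\sqrt{1+x_i^2}.$$
The boundary is known, and each query reads at most two table entries.

**The assumptions hold.** The table takes values in $[0,1]$. The penalty is $\sqrt\tau$-Lipschitz, and its expectation is least at $\theta_0=0$. This gives Assumption 2.2(1), the gradient bound, and $\Delta=1$.

The walls $y_i\in\mathbb Z$ have total area at most $Cl$. For the other walls, let $d_i=\Pr(|\theta_i+s_i|\le1)$. Then
$$\varphi(1-\theta_i)+\varphi(1+\theta_i)\le C\sqrt{\log\ell}\;d_i+1/\ell.$$
If $|\theta_i|>1+2\sqrt{\log\ell}$, the last term suffices. Otherwise, the density changes by a bounded factor within distance $c/\sqrt{\log\ell}$ of either endpoint of $[-1,1]$.

The walls $x_i=\pm1$ are reached with probability $\prod_{i'<i}(1-d_{i'})$, and $\sum_id_i\prod_{i'<i}(1-d_{i'})\le1$. Their total area is therefore at most $C\sqrt{\log\ell}$. Points within $1/K$ of two of the hyperplanes have area at most $Cn^2/K$, and all other boundary points are $K$-simple.

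**The table noise is negligible.** Averaging over the table, given $b$, yields the objective
$$\bar g(\theta)=\frac12-\tau\sum_{i=1}^\ell\pi_i+\tau\kappa\sum_{i=1}^\ell\psi(\theta_i),\qquad\pi_i=\prod_{i'\le i}\Phi(b_{i'}\theta_{i'}-1).$$
Let $\hat B(w,J)$, for $J\subseteq[l]$, be the Walsh coefficients in $e$ of the centred table. By Hoeffding's inequality and a union bound, with probability at least $0.99$ they all have modulus at most $C2^{-l/2}\sqrt{\ell+l}$.

The Fourier series of $t(\mu)=\mathbb E(-1)^{\lfloor\mu+s_1\rfloor}$ shows that $|t|,|t'|\le0.1$. Now $g-\bar g$ is the expectation, over the Gaussian vector $x$, of
$$\sum_J\hat B(w(x),J)\prod_{i\in J}t(\theta_{\ell+i}).$$
Apply Bessel's inequality to the derivatives in the first $\ell$ coordinates, and differentiate termwise in the others. This gives
$$\sup_\theta|\nabla g-\nabla\bar g|\le Cl\,(1.1/\sqrt2)^l\sqrt{\ell+l}\le\varepsilon.$$

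**Stationary points reveal $b$.** By symmetry, take $b=\mathbf 1$. Suppose $|\nabla g(\theta)|\le\varepsilon$, so that $|\nabla\bar g(\theta)|\le2\varepsilon$. Then for all $i\le\ell$,
$$\Big|\frac{\varphi(\theta_i-1)}{\Phi(\theta_i-1)}\sum_{i'\ge i}\pi_{i'}-\kappa\psi'(\theta_i)\Big|\le\frac{c_2\kappa}2.\tag{E.4}$$
Suppose there is a first index $i^*$ with $\pi_{i^*}\le1/2$. For $i\le i^*$, the first term in (E.4) is at least $\varphi(\theta_i-1)/2$. There are two impossible cases:

- If $\theta_i\le-1$, the expression is at least $c_2\kappa$.
- If $|\theta_i|\le1$, it is at least $\varphi(2)/2-\kappa>\kappa$.

So $\theta_i>1$ for all $i\le i^*$, and hence $\pi_{i^*}>1/4$. Now (E.4) gives $\varphi(\theta_i-1)\le8\kappa/(i^*-i+1)$. Since $1-\Phi\le2\varphi$ on $[0,\infty)$,
$$1-\pi_{i^*}\le16\kappa(1+\log\ell)<1/2,$$
which is a contradiction. Therefore $\pi_\ell>1/2$, and the signs of $\theta_1,\dots,\theta_\ell$ equal $b$. An algorithm for (P) thus recovers $b$ with probability at least $0.65$.

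**Recovering $b$ is expensive.** We may assume that no entry is read twice. We count the final guess as one more read. Put
$$d=\lceil C\log(1/\varepsilon)\rceil,\qquad M=\lfloor1/(8\tau^2d^2)\rfloor.$$
Suppose there are at most $M\lfloor\ell/d\rfloor$ reads, and divide them into phases of $M$ reads.

Consider a modified game in which the answers in phase $i$ have mean $1/2-\tau\min\{P(w),id\}$. Let $E_i$ be the event that some read in phase $i$ has $P(w)\ge id$. The real and modified games can be coupled to agree until some $E_i$ occurs. A correct guess triggers some $E_i$.

To bound $\Pr(E_i)$, compare with a reference game whose phase $i$ truncates at $(i-1)d$ instead. In that game, the $i$-th block of $d$ signs is independent of all reads up to the end of the phase. So $E_i$ has probability at most $M2^{-d}$ there.

The two games differ in at most $M$ answers. Their means lie in $[1/4,1/2]$ and differ by at most $\tau d$. The likelihood ratio therefore has second moment at most $(1+6\tau^2d^2)^M\le e$. By Cauchy–Schwarz, $\Pr(E_i)\le(eM2^{-d})^{1/2}$ in the modified game.

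For a large constant in the definition of $d$, these probabilities sum to less than $0.1$. This contradicts the success probability $0.65$. Hence the algorithm needs at least
$$\frac{c\,\ell}{\tau^2d^3}\ge\frac{c}{\varepsilon^3\log^6(1/\varepsilon)}$$
queries. ∎
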